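\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Estimating a Binary Noise Vector Under an Unknown Well-Conditioned Covariance Takes $\Theta(p/\log p)$ Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vector-based MSE method for portfolio optimization rests on an estimate of the noise vector $x$ in the return model $y=\mu+\Sigma^{1/2}x$, where $\mu$ and $\Sigma$ are unknown. With $p$ assets and $n=o(p)$ past observations, that estimate is asymptotically no better than the zero vector, whatever its regularization parameter. We determine how far it can be improved when the noise entries are independent random signs, the returns are observed exactly, and the condition number of $\Sigma$ is at most a fixed $K>1$. For every sufficiently small fixed $\varepsilon$, the number of observations needed for a worst-case mean-squared error of $\varepsilon$ per coordinate is of order $p/\log p$. The upper bound is attained by an exhaustive search that exploits the symmetry of $\Sigma^{1/2}$. The lower bound holds for all estimators and comes from random integer matrices. For large $K$, the minimax error falls from nearly one to nearly zero within this order of sample size.
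\end{abstract}

\section{Introduction}
Regularized covariance estimators are standard in portfolio design when the number of assets, $p$, is comparable to the number of observations, $n$. Mahadi et al.\ \cite{mahadi} tune such an estimator in an unusual way. They write the return as $y=\mu+\Sigma^{1/2}x$, estimate the \emph{noise vector} $x$ by regularized least squares, and select the regularization parameter from the \emph{mean-squared error} (MSE) of this estimate. This raises the question of how well $x$ can be estimated by any method, and from how few observations.

When the noise is discrete, the question resembles blind separation of finite-alphabet sources. Talwar, Viberg and Paulraj \cite{talwar} study identifiability for a general mixing matrix. Dean, Wootters and Goldsmith \cite{dean} reduce the sample size by fitting a parallelepiped, but their data matrix must have full row rank, so at least $p$ observations are required. Behr and Munk \cite{behr} obtain minimax rates for a fixed number of sources. The model of \cite{mahadi} has a feature that these problems lack: its mixing matrix is symmetric and positive definite. We know of no earlier guarantee for recovering $p$ unknown sources through an unknown $p\times p$ matrix of this kind from $o(p)$ observations.

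In this paper, we show that for random-sign noise and bounded condition number, the sample size needed for a small fixed MSE per coordinate is of order $p/\log p$. The same order appears in the coin-weighing problem of Erd\H{o}s and R\'enyi \cite{er}, where a binary vector is recovered from known linear measurements. Their counting argument is the first step of our upper bound. The difficulty here is that the measurements themselves involve unknown noise vectors, and the resulting equations can have many false solutions. We handle these with a structure lemma for Freiman homomorphisms on exponentially small subsets of the cube, and with an anti-concentration lemma for bilinear forms. The latter is a relative of the theorems of Chakrabarti and Regev \cite{cr} and Rao and Yehudayoff \cite{ry} on the standard inner product.

\section{The Noise-Vector Estimation Problem}
We observe the current return $y_0$ and $n$ past returns,
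\begin{equation}\label{model}
y_a=\mu+Px_a,\qquad a=0,1,\dots,n,
\end{equation}
where $P=\Sigma^{1/2}$ is the symmetric positive definite square root. We write $N=n+1$ and $X=[x_0\cdots x_n]$. Logarithms are natural. The model in \cite{mahadi} is stated for noise with zero mean and identity covariance, and its analysis uses Gaussian noise. We study the following instance of the model.

\medskip
\textit{Assumption 1}: The vectors $x_a$ are independent and uniform on $Q=\{-1,1\}^p$, and the condition number of $\Sigma$ is at most $K$.

\medskip
The best worst-case MSE per coordinate is
\begin{equation}
\mathcal R(n,p,K)=\inf_{\widehat x}\ \sup_{\mu,\ \mathrm{cond}(\Sigma)\le K}\ \frac1p\,\E\|\widehat x(y_0,\dots,y_n)-x_0\|^2 ,
\end{equation}
where the infimum is over all estimators, possibly randomized. It is nonincreasing in $n$, and the zero estimator gives $\mathcal R\le1$.

\section{The Proposed Symmetry-Constrained Estimator}
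Call $Z=[z_0\cdots z_n]\in Q^N$ \emph{feasible} if
\begin{equation}\label{feas}
(z_a-z_0)^T(y_b-y_0)=(z_b-z_0)^T(y_a-y_0)\qquad\text{for all }a,b.
\end{equation}
Since $P$ is symmetric, $X$ is feasible. Condition \eqref{feas} says that the product $Z^TY$ of the centered matrices is symmetric, so it does not depend on the order of the observations.

Feasibility alone does not identify $X$. For example, if $P=I$, then exchanging two rows of $X$ or negating one preserves \eqref{feas}. We therefore take
\begin{equation}\label{est}
\widehat X\in\operatorname*{arg\,max}_{Z\text{ feasible}}\ \sum_{a=0}^n z_a^T(y_a-\bar y),
\end{equation}
where $\bar y$ is the mean of the $N$ observations and ties are broken uniformly at random. The objective is suggested by the fact that symmetric whitening maximizes covariance with the data \cite{kessy}.

\begin{theorem}\label{upper}
For every $K\ge1$ and $\varepsilon>0$ there is $C=C(K,\varepsilon)$ such that the following holds for all large $p$. Under Assumption 1, with $N=\lceil Cp/\log p\rceil$, the first column of \eqref{est} satisfies $\E\|\widehat x_0-x_0\|^2\le\varepsilon p$ for all admissible $\mu$ and $\Sigma$. Hence $\mathcal R(n,p,K)\le\varepsilon$ whenever $n\ge Cp/\log p$.
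\end{theorem}
\textit{Proof:} see Appendix \ref{appC}.

\medskip
The next theorem shows that no estimator improves on this order.

\begin{theorem}\label{lower}
Under Assumption 1, the following bounds hold for all large $p$, even if $\mu=0$ is known.
\begin{enumerate}
\item[(i)] For every $K>1$ there are $c_0,\varepsilon_0>0$ such that $\mathcal R(n,p,K)\ge\varepsilon_0$ whenever $n+1\le c_0p/\log p$.
\item[(ii)] There is an absolute constant $C_0$ such that, for fixed $0<\varepsilon<1$ and $K\ge C_0\varepsilon^{-4}$, we have $\mathcal R(n,p,K)\ge1-\varepsilon$ whenever $n+1\le\varepsilon p/(60\log p)$.
\end{enumerate}
\end{theorem}
\textit{Proof:} see Appendix \ref{appD}.

\medskip
Thus, for fixed $K>1$ and $0<\varepsilon<\varepsilon_0(K)$, the least $n$ with $\mathcal R(n,p,K)\le\varepsilon$ is $\Theta(p/\log p)$.

\subsection{Summary of the proposed method}
\begin{enumerate}
\item Keep the current return and enough past returns to make $N=\lceil Cp/\log p\rceil$.
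\item List the sign matrices that satisfy \eqref{feas}.
\item Select one that maximizes \eqref{est}, and output its first column.
\end{enumerate}

\section{Performance Evaluation}
Our comparison is analytical. With the sample mean $\widehat\mu$ and sample covariance $\widehat\Sigma$ of the past returns, the estimator of \cite{mahadi} is
\[
\widehat x_\gamma=(\widehat\Sigma+\gamma I)^{-1}\widehat\Sigma^{1/2}(y_0-\widehat\mu).
\]
It lies in the range of $\widehat\Sigma$, which has dimension at most $n-1$ and is independent of $x_0$. Therefore
\begin{equation}
\frac1p\,\E\|\widehat x_\gamma-x_0\|^2\ge1-\frac{n-1}{p}
\end{equation}
for every $\Sigma$ and every rule for selecting $\gamma>0$. Under Assumption 1 with fixed $K$, this gives two comparisons.
\begin{itemize}
\item If $p/n\to c\in(0,\infty)$, as in \cite{mahadi}, then $\mathcal R\to0$. For $c>1$, the MSE per coordinate of $\widehat x_\gamma$ is at least $1-1/c-o(1)$.
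\item If $p/\log p\ll n\ll p$, then still $\mathcal R\to0$, while the MSE per coordinate of $\widehat x_\gamma$ is at least $1-o(1)$.
\end{itemize}

The hard covariance matrices are necessarily special. Suppose that $\mu=0$ is known and $x_1\ne\pm x_0$. For Lebesgue-almost every $P$, the single equation $z_1^TPx_0=z_0^TPx_1$ in sign vectors forces the polynomial identity $(z_1^Tt)(x_0^Tt)=(z_0^Tt)(x_1^Tt)$ in $t\in\R^p$. Unique factorization gives $(z_0,z_1)=\pm(x_0,x_1)$, and $x_0^Ty_0>0$ fixes the sign. So two exact observations suffice for generic $\Sigma$. The matrices used in Theorem \ref{lower} have integer off-diagonal entries, which limits the information in each equation of \eqref{feas} to $O(\log p)$.

\section{Conclusion}
For random-sign noise and bounded condition number, order $p/\log p$ observations are necessary and sufficient to estimate the noise vector to a small fixed accuracy. The result is information-theoretic: the search takes exponential time, it uses exact data, and our constant $C(K,\varepsilon)$ is very large. It concerns the noise-vector MSE, and we claim no improvement in portfolio risk. The sharp constant, efficient algorithms and unbounded condition numbers remain open.

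\appendix
\section{Mathematical Tools}\label{appA}
Let $\lambda$ be the uniform measure on $Q$, and put $D(\nu)=\mathrm{KL}(\nu\|\lambda)/p$. We write $H$ for entropy, $h_2$ for binary entropy, and $\|\cdot\|_F,\|\cdot\|_*$ for the Frobenius and nuclear norms. A random vector in $\{0,\pm2\}^p$ with at most $sp$ nonzero entries on average, $s\le1/2$, has entropy at most $\varphi(s)p$, where $\varphi(s)=h_2(s)+s$.

A \emph{selection matrix} is a $p\times p$ matrix $M$ whose rows are zero or signed standard unit vectors. It satisfies
\[
\|Mv\|_\infty\le\|v\|_\infty,\qquad\|M^Tv\|_1\le\|v\|_1,\qquad\|M\|_F^2\le p,
\]
and its powers are selection matrices. We use the following known results.
\begin{enumerate}
\item[T1.] \cite{erdos} If $u$ has $s\ge1$ nonzero entries, every level set of $x\mapsto u^Tx$ has $\lambda$-measure at most $\min(1/2,s^{-1/2})$.
\item[T2.] \cite{marton} Any $\nu$ can be coupled with $\lambda$ so that the expected Hamming distance is at most $p\sqrt{D(\nu)}$.
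\item[T3.] \cite{fkn} If $g:Q\to\{\pm1\}$ has squared $L^2(\lambda)$ distance $e$ from an affine function, then it has squared distance $O(e)$ from one of the functions $\pm1,\pm x(i)$, where $x(i)$ is a coordinate. The implied constant is absolute.
\item[T4.] \cite{beckner} For $1\le r\le q$, the $L^r\to L^q$ norm of a tensor product of operators is at most the product of their norms.
\item[T5.] \cite{versh} An $m\times N$ matrix of independent random signs has smallest singular value at least $\sqrt m-O(\sqrt N)$ with probability at least $1-2e^{-N}$. A matrix with at most $p$ rows and columns, whose independent entries satisfy $\E e^{tW_{ij}}\le e^{\sigma^2t^2/2}$, has norm at most $C_1\sigma\sqrt p$ with probability $1-o(1)$. Here $C_1\ge1$ is absolute.
\item[T6.] For a rational subspace $E\subset\R^m$, the lattices $\Z^m\cap E$ and $\Z^m\cap E^\perp$ have equal determinants, and the dual of $\Z^m\cap E$ is the projection of $\Z^m$ onto $E$. A lattice of rank $d$ whose nonzero dual vectors have length at least $\ell$ contains $d$ independent vectors of length at most $d/\ell$ \cite{bana}.
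\item[T7.] \cite{mr} Let a lattice $\mathcal K$ of rank $d$ contain $d$ independent vectors of length at most $\sigma/\sqrt{\log 6d}$, and let $\Pi$ project onto $\mathcal K^\perp$. Then, for every $w$,
\[
\sum_{v\in\mathcal K}e^{-\|w+v\|^2/2\sigma^2}\le\frac{2(2\pi\sigma^2)^{d/2}}{\det\mathcal K}\,e^{-\|\Pi w\|^2/2\sigma^2}.
\]
\end{enumerate}

\section{Deriving the Structure of the Feasible Set}\label{appB}
Call $f:\Omega\to Q$, with $\Omega\subset Q$, \emph{additive} if $f(x_1)+f(x_2)-f(x_3)-f(x_4)$ depends only on $x_1+x_2-x_3-x_4$, for $x_i\in\Omega$. This is the Freiman homomorphism property of order four. Our first proof combines conditioning in the style of \cite{rt} with a four-point linearity test in the style of \cite{david}.

\begin{lemma}\label{struct}
For every $\delta>0$ there is $\eta\in(0,\delta]$, independent of $p$, with the following property. If $\lambda(\Omega)\ge e^{-\eta p}$ and $f:\Omega\to Q$ is additive, then $f(x)=Mx+\omega$ on a subset of $\Omega$ of measure at least $e^{-\delta p}$, for some selection matrix $M$ and some $\omega$ with $\|\omega\|_\infty\le2$.
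\end{lemma}
\textit{Proof:} Fix a small $\tau>0$. Put $s_0=\eta$ and $s_{j+1}=(s_j+4\varphi(\sqrt{s_j}))/\tau$, and choose $\eta\le\delta$ so small that $s_j\le\tau$ for $j\le\lceil1/\tau\rceil$. For $s\ge\eta$, let $\Phi(s)\in[0,1]$ be the maximum of $\|\E_\nu f\|^2/p$ over distributions $\nu$ on $\Omega$ with $D(\nu)\le s$. Some $j<\lceil1/\tau\rceil$ has $\Phi(s_{j+1})\le\Phi(s_j)+\tau$. Put $s=s_j$, and let $\nu$ attain $\Phi(s)$.

Let $x\sim\nu$, and let $\Delta$ be any jointly defined variable with $H(\Delta)\le4\varphi(\sqrt s)p$. Then
\[
\E D(\nu(\cdot\mid\Delta))=D(\nu)+I(x;\Delta)/p\le\tau s_{j+1}.
\]
By Markov's inequality, $D(\nu(\cdot\mid\Delta))\le s_{j+1}$ with probability at least $1-\tau$. Hence $\E\|\E[f(x)\mid\Delta]\|^2\le(\Phi(s)+2\tau)p$, that is,
\begin{equation}\label{pin}
\E\big\|\E[f(x)\mid\Delta]-\E f(x)\big\|^2\le2\tau p .
\end{equation}

Couple $x\sim\nu$ with $\xi\sim\lambda$ by T2. Take independent uniform $\xi_1,\xi_2$, and obtain $\xi_3,\xi_4$ by exchanging each of their coordinates independently with probability $1/2$. Given these four vectors, draw each $x_i$ independently from the coupling given $\xi_i$. Set
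\[
\Delta=f(x_1)+f(x_2)-f(x_3)-f(x_4).
\]
Since $\xi_1+\xi_2=\xi_3+\xi_4$, additivity makes $\Delta$ a function of the four differences $x_i-\xi_i$. So $H(\Delta)\le4\varphi(\sqrt s)p$. Applying \eqref{pin} to each term of $\Delta=\E[\Delta\mid\Delta]$ gives $\E\|\Delta\|^2\le32\tau p$.

For a coordinate $l$, let $\mathsf w_d$ be the Fourier weight of $\E[f_l(x)\mid\xi]$ at degree $d$, and let $\ell_l(\xi)$ be its affine part. Put $e_l=\E(f_l(x)-\ell_l(\xi))^2=1-\mathsf w_0-\mathsf w_1$. The pairs $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$ each consist of independent vectors, and the four other pairs have coordinatewise correlation $1/2$. Thus
\[
\E\Delta_l^2=4+4\mathsf w_0-8\sum_{d\ge0}2^{-d}\mathsf w_d\ge2e_l .
\]
The sign of $\ell_l(\xi)$ is at least as close to $\ell_l(\xi)$ as $f_l(x)$ is. Applying T3 to these signs gives a selection matrix $M$ and a vector $\omega_0$ such that $M\xi+\omega_0\in Q$ and
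\[
\E\|f(x)-M\xi-\omega_0\|^2\le C'\tau p,
\]
with $C'$ absolute. The vector $f(x)-Mx$ is a function of $f(x)-M\xi-\omega_0$ and $x-\xi$, so its entropy is at most $(\varphi(C'\tau)+\varphi(\sqrt\tau))p$. Conditioning $\nu$ on one of its values $\omega$ therefore yields a distribution with
\[
D\le\tau+\varphi(C'\tau)+\varphi(\sqrt\tau)\le\delta,
\]
if $\tau$ was small enough. Its support is the required subset. \hfill$\square$

\medskip
The next proof uses an inequality of Hausdorff--Young type. Its one-coordinate step is close to the computation in \cite{ry}.

\begin{lemma}\label{anti}
For $\kappa\ge1$ and $\rho>0$ there is $c_1>0$ such that the following holds for large $p$. Let $\|P\|\le\kappa$, let $M,M'$ be selection matrices, and suppose that $L=PM-M'^TP$ has $\|L\|_*\ge\rho p$. Let $h\in\R^p$, and let $S\subset Q$ have $\lambda(S)\ge e^{-c_1p}$. Let $B$ be the set of $w\in Q$ for which some level set of $x\mapsto(Lw+h)^Tx$ contains more than a fraction $p^{-1/10}$ of $S$. Then $\lambda(B)\le e^{-c_1p}$.
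\end{lemma}
\textit{Proof:} We may assume that $B$ is nonempty. Put $F(u)=\E_{x\in S}e^{iu^Tx}$.

\emph{Step 1: a small-ball bound.} Since $\|L\|_F\le2\kappa\sqrt p$, the number $d$ of singular values of $L$ that are at least $\rho/2$ satisfies $d\ge\rho^2p/(16\kappa^2)$. Let the rows of the $d\times p$ matrix $E$ be the corresponding right singular vectors. By Cauchy--Binet, some $d\times d$ minor of $E$ has modulus at least $2^{-p/2}$.

Let $v$ be a sum of $2m$ independent uniform elements of $Q$, and let $g'$ be uniform on $[-\frac12,\frac12]^p$. The coordinates of $v+g'$ are independent, with densities at most $m^{-1/2}$. So $E(v+g')$ has density at most $2^{p/2}m^{-d/2}$. The event $\|Lv-u\|\le\sqrt p$ puts $E(v+g')$ in a fixed ball of radius $(2/\rho+1)\sqrt p$, and a ball of radius $t$ has volume at most $e^{\pi t^2}$. We can therefore fix $m=m(\kappa,\rho)$ so that
\begin{equation}\label{small}
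\sup_u\Pr(\|Lv-u\|\le\sqrt p)\le e^{-6p}.
\end{equation}
Set $R=4m\kappa+1$ and $\Lambda=8\log(2R)$.

\emph{Step 2: a large Fourier coefficient.} Let $\theta$ have the triangular density on $[-p^{-1/10},p^{-1/10}]$. Its characteristic function is nonnegative. Hence, for $w\in B$, the mean $\E_\theta|F(\theta(Lw+h))|^2$ is at least the probability that two independent elements of $S$ lie in the same level set, which is at least $p^{-1/5}$. Also $\Pr(|\theta|<p^{-2/5})\le2p^{-3/10}$. So we can fix $\theta\in[p^{-2/5},p^{-1/10}]$ with
\[
\E_{w\in B}|F(\theta(Lw+h))|\ge1/p .
\]
Choosing unimodular numbers $\chi(w)$ to align the phases gives $\E_{x\in S}|\E_{w\in B}\chi(w)e^{i\theta x^TLw}|\ge1/p$. Raise this to the power $2m$, apply Jensen's inequality and expand. The result is $\E|F(\theta Lv)|\ge p^{-2m}$, where now
\[
v=w_1+\dots+w_m-w_{m+1}-\dots-w_{2m}
\]
with $w_i$ independent and uniform on $B$.

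Let $g$ be uniform on $[-1,1]^p$, and put $u=Lv+g$ and $q=\theta^{-2}\in[p^{1/5},p^{4/5}]$. Since $\E_gF(\theta u)=(\sin\theta/\theta)^pF(\theta Lv)$, Jensen's inequality gives
\begin{equation}\label{big}
\E|F(\theta u)|^q\ge p^{-2mq}(\sin\theta/\theta)^{pq}\ge e^{-p}.
\end{equation}
We have $\|Lw\|_1\le2\kappa p$ for $w\in Q$, so $\|u\|_1\le Rp$. By \eqref{small}, the density of $u$ is at most $\lambda(B)^{-2m}e^{-6p}$.

\emph{Step 3: an integral bound.} Let $r=(1-\Lambda/q)^{-1}$. For large $p$ we have $1\le r\le q$ and $\theta R\le1$. We claim that every $\phi:\{\pm1\}\to\mathbb C$ satisfies
\begin{equation}\label{two}
\int_\R\big|\E_x\phi(x)e^{i\theta tx}\big|^qe^{-|t|/R}\,dt\le20\,\|\phi\|_r^q ,
\end{equation}
where the expectation and the norm refer to a uniform sign. Normalize $\|\phi\|_1=1$ and put $a=|\phi(1)|/2$. The squared modulus in \eqref{two} equals $1-4a(1-a)\sin^2(\theta t+\psi)$ for some phase $\psi$.

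If $a\in[\frac14,\frac34]$, the unweighted integral over one period is at most
\[
\theta^{-1}\int_\R e^{-3qs^2/2\pi^2}ds<5 .
\]
The suprema of the weight over the periods sum to less than $4$, and $\|\phi\|_r\ge1$. This gives \eqref{two}. Otherwise, the left side of \eqref{two} is at most $2R$, while Jensen's and Pinsker's inequalities give
\[
\log\|\phi\|_r^q\ge\Lambda\,\E|\phi|\log|\phi|=\Lambda(\log2-h_2(a))\ge\Lambda/8=\log(2R).
\]
So \eqref{two} holds in both cases. By T4, applied to the function $1_S/\lambda(S)$,
\[
\int_{\R^p}|F(\theta u)|^qe^{-\|u\|_1/R}\,du\le20^p\lambda(S)^{-\Lambda}.
\]
Combining this with Step 2 gives $e^{-p}\le\lambda(B)^{-2m}e^{-6p}e^p20^p\lambda(S)^{-\Lambda}$. Thus $\lambda(B)^{2m}\lambda(S)^\Lambda\le e^{-p}$, and $c_1=1/(2m+\Lambda)$ works. \hfill$\square$

\begin{lemma}\label{trace}
For $\kappa\ge1$ and $\zeta>0$ there is $\rho>0$ with the following property. If $I\preceq P\preceq\kappa I$ and a selection matrix $M$ satisfies $\|PM-M^TP\|_*\le\rho p$, then $\tr[(P-I)(I-M)]\ge-\zeta p$.
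\end{lemma}
\textit{Proof:} Split $T=P^{1/2}MP^{-1/2}$ into its symmetric and skew parts, $T_s+T_a$. Then $\|T_a\|_*\le\rho p$, and $\|T^j\|_F\le\sqrt{\kappa p}$ for every $j\ge0$. Moreover,
\[
\tr[(P-I)(I-M)]=\tr[(P-I)(I-T_s)]\ge-\kappa\tr(T_s-I)_+ .
\]
Fix $\tau\in(0,1/2)$, and let $V$ be the spectral subspace of $T_s$ for $[1+\tau,1/\tau]$. At most $\sqrt\rho\,p$ singular values of $T_a$ exceed $\sqrt\rho$. Let $V'$ consist of the $v\in V$ for which $v,T_sv,\dots,T_s^{j-1}v$ are orthogonal to the corresponding right singular vectors. Its codimension in $V$ is at most $j\sqrt\rho\,p$. If $\Pi$ projects onto $V'$, the identity $T^j-T_s^j=\sum_{i<j}T^iT_aT_s^{j-1-i}$ gives
\[
(1+\tau)^j\sqrt{\dim V'}\le\|T_s^j\Pi\|_F\le\sqrt{\kappa p}\,(1+j\sqrt\rho\,\tau^{-j}).
\]
Choosing $j$ large and then $\rho$ small, we obtain $\dim V\le\tau^2p$. Separating the eigenvalues below $1+\tau$, those in $[1+\tau,1/\tau]$ and those above $1/\tau$ yields
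\[
\tr(T_s-I)_+\le\tau p+\tau p+\tau\|T_s\|_F^2\le(2+\kappa)\tau p .
\]
It remains to take $\tau$ small. \hfill$\square$

\section{Proof of Theorem 1}\label{appC}
The estimator is invariant to the scale of $P$, so assume that $I\preceq P\preceq\kappa I$, with $\kappa=\sqrt K$. Put $G=P-I$ and fix $\zeta\in(0,1/30)$. Choose, in this order:
\begin{itemize}
\item $\rho$ from Lemma \ref{trace}, and $c_1$ from Lemma \ref{anti} applied with $\rho/3$;
\item $\delta=\min\{\zeta^2/(600\kappa^2),\,c_1\zeta/20\}$, and $\eta$ from Lemma \ref{struct};
\item $C$ sufficiently large in terms of all these constants.
\end{itemize}
We show that with probability $1-o(1)$, uniformly in $P$, every feasible $Z$ satisfies
\begin{equation}\label{goal}
\sum_a x_a^TG(x_a-z_a)\ge-22\kappa\zeta Np .
\end{equation}

\emph{Step 1: anchors.} Let $k=\lceil10p/\log p\rceil$, and call the columns $0,\dots,k$ anchors. We may assume that $k+1\le\zeta N$. Let $A$ have rows $(x_a-x_0)^TP$, $1\le a\le k$. With probability $1-o(1)$,
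\begin{equation}\label{diss}
Av\ne0\qquad\text{for all nonzero }v\in\{-4,\dots,4\}^p .
\end{equation}
To see this, condition on $x_0$ and use T1. The vectors $v$ for which $Pv$ has at least $\sqrt p$ nonzero entries contribute at most $9^pp^{-k/4}=o(1)$ to a union bound. The others lie in at most $p^{\sqrt p}$ subspaces of dimension at most $\sqrt p$, each containing at most $9^{\sqrt p}$ grid points. They contribute at most $(9p)^{\sqrt p}2^{-k}=o(1)$.

Condition on anchors satisfying \eqref{diss}, and fix one of the $2^{p(k+1)}$ choices of $z_0,\dots,z_k$. In Steps 2 and 3 we discard events of probability $e^{-\Omega(Np)}$, with an implied constant independent of $C$. Since $k+1\le11N/C$, a union bound over all the choices then applies when $C$ is large.

\emph{Step 2: labels.} Let $A'$ have rows $(z_a-z_0)^TP$, $1\le a\le k$. Let $\Omega$ be the set of $x\in Q$ for which some $z\in Q$ satisfies
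\[
A(z-z_0)=A'(x-x_0).
\]
By \eqref{diss}, this $z=f(x)$ is unique. Also $f$ is additive, because a violation would give a nonzero signed sum of eight sign vectors in $\ker A$. Every feasible $Z$ that extends the chosen anchors has $x_b\in\Omega$ and $z_b=f(x_b)$ for all $b>k$.

Apply Lemma \ref{struct} repeatedly. This partitions $\Omega$ into a remainder of measure less than $e^{-\eta p}$ and at most $e^{\delta p}$ pieces. On each piece, $f(x)=Mx+\omega$ for a pair $(M,\omega)$, which we call its \emph{label}.

Fix a label. For $J\subset\{1,\dots,p\}$, let $x_J$ be $x$ with its entries outside $J$ set to zero. If $J$ is a uniformly random subset, then
\[
x^TG(x-Mx-\omega)-\tr[G(I-M)]=\E_J\,x_J^T\big[4G(I-M)x_{J^c}-2G\omega\big].
\]
The vector in brackets has norm at most $12\kappa\sqrt p$ and does not depend on $x_J$. By Jensen's inequality and Hoeffding's lemma, the left side is sub-Gaussian under $\lambda$, with variance proxy $144\kappa^2p$. Consequently,
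\begin{equation}\label{conc}
x^TG(x-Mx-\omega)\ge\tr[G(I-M)]-\zeta p
\end{equation}
outside a set of measure $e^{-\zeta^2p/288\kappa^2}\le e^{-2\delta p}$.

Let $\mathcal E$ be the union of the remainder and these exceptional sets, over all labels. Then $\lambda(\mathcal E)\le2e^{-\eta p}$. Except with probability $2^N(2e^{-\eta p})^{\zeta N}$, fewer than $\zeta N$ of the non-anchor columns lie in $\mathcal E$. Hence, for any feasible extension $Z$, at least $(1-2\zeta)N$ columns carry labels $(M_a,\omega_a)$ with $z_a=M_ax_a+\omega_a$ and with \eqref{conc} valid at $x_a$.

\emph{Step 3: most pairs of labels are compatible.} Fix a deterministic assignment of labels to a subset of the non-anchor columns. There are at most $2^Ne^{\delta pN}$ assignments. Put $L_{ab}=PM_a-M_b^TP$, and join distinct $a,b$ by an edge if $\|L_{ab}\|_*>\rho p/3$. This relation is symmetric, since $L_{ab}^T=-L_{ba}$. Substituting the labels into \eqref{feas} gives
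\begin{equation}\label{pair}
(M_ax_a+\omega_a-z_0)^TP(x_b-x_0)=(M_bx_b+\omega_b-z_0)^TP(x_a-x_0).
\end{equation}
Given $x_a$, this confines $x_b$ to a level set of $x\mapsto(L_{ab}x_a+h_{ab})^Tx$, where $h_{ab}=P(\omega_a-z_0)+M_b^TPx_0$ is fixed.

Suppose that the graph has at least $\zeta N^2$ edges. Some bipartition contains half of them. So there are disjoint vertex sets $\mathcal A,\mathcal B$ such that $|\mathcal B|\ge\zeta N/4$ and each $b\in\mathcal B$ has at least $\zeta N/4$ neighbors in $\mathcal A$.

Reveal the vectors $x_a$, $a\in\mathcal A$, one at a time. For $b\in\mathcal B$, let $S_b\subset Q$ be the set of values of $x_b$ that satisfy \eqref{pair} for all neighbors revealed so far. Call $a$ \emph{bad} if some neighbor $b\in\mathcal B$ currently has $\lambda(S_b)\ge e^{-c_1p}$, and revealing $x_a$ retains more than a fraction $p^{-1/10}$ of $S_b$. By Lemma \ref{anti}, each $a$ is bad with conditional probability at most $Ne^{-c_1p}$.

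If fewer than $\zeta N/8$ indices are bad, every $b\in\mathcal B$ ends with
\[
\lambda(S_b)\le\max\{e^{-c_1p},\,p^{-\zeta N/80}\}=e^{-c_1p},
\]
provided that $C\ge80c_1/\zeta$. The vectors $x_b$, $b\in\mathcal B$, are still independent and uniform. So the probability that \eqref{pair} holds on all edges is at most
\[
2^N(Ne^{-c_1p})^{\zeta N/8}+e^{-c_1\zeta Np/4}\le e^{-c_1\zeta Np/10}.
\]
Since $\delta\le c_1\zeta/20$, the union over assignments has probability $e^{-\Omega(Np)}$. We conclude that, with probability $1-o(1)$, the labels of every feasible $Z$ define a graph with fewer than $\zeta N^2$ edges.

\emph{Step 4: the trace inequality.} At most $8\zeta N$ vertices of this graph have degree $N/4$ or more. This leaves at least $(1-10\zeta)N>2N/3$ labeled vertices of smaller degree. Each such $a$ belongs to a triple $a,b,b'$ of distinct, pairwise nonadjacent labeled vertices. Then
\[
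PM_a-M_a^TP=L_{ab}-L_{b'b}+L_{b'a}
\]
has nuclear norm at most $\rho p$. Lemma \ref{trace} and \eqref{conc} give $x_a^TG(x_a-z_a)\ge-2\zeta p$. For each of the at most $10\zeta N$ other columns, the same quantity is at least $-2\kappa p$. This proves \eqref{goal}.

\emph{Step 5: the MSE.} Take $Z=\widehat X$, and let $\bar x$ be the mean of the $x_a$. Since $X$ is feasible and $Z$ maximizes \eqref{est},
\[
0\ge\sum_a(x_a-z_a)^TP(x_a-\bar x)\ge\tfrac12\|X-Z\|_F^2+\sum_ax_a^TG(x_a-z_a)-2\kappa N\sqrt p\,\|\bar x\| .
\]
We have $\E\|\bar x\|\le\sqrt{p/N}$, and $\|X-Z\|_F^2\le4Np$ always. The estimator is equivariant under permutations of the columns, so \eqref{goal} gives
\[
\frac1p\E\|\widehat x_0-x_0\|^2=\frac1{Np}\E\|\widehat X-X\|_F^2\le44\kappa\zeta+\frac{4\kappa}{\sqrt N}+o(1).
\]
Choosing $\zeta$ small completes the proof. \hfill$\square$

\section{Proof of Theorem 2}\label{appD}
Fix $0<\beta\le1/2$, $\alpha>0$ and $0<c_0\le\beta/10$. By monotonicity it suffices to take $N=\lfloor c_0p/\log p\rfloor$. Put
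\[
p_2=\lceil\beta p\rceil,\qquad p_1=p-p_2,\qquad\sigma=p^5,\qquad b_1=\lfloor\alpha\sigma\sqrt{p_2}\rfloor .
\]
Let $W\in\Z^{p_1\times p_2}$ have independent entries with probabilities proportional to $e^{-w^2/2\sigma^2}$. By Poisson summation, each entry has normalizing constant at least $\sqrt{2\pi}\,\sigma$ and variance $(1+o(1))\sigma^2$, and satisfies the moment condition in T5. Our prior is $\mu=0$ and
\[
P=\begin{pmatrix}b_1I&W\\W^T&b_2I\end{pmatrix},
\]
where the deterministic number $b_2\ge b_1$ is chosen in Step 4.

Split $X$ into row blocks $X_1,X_2$. We give the estimator the data $\mathcal D=(U,V,X_2)$, where $U=b_1X_1+WX_2$ and $V=W^TX_1$. These data determine the observations. By independence,
\begin{equation}\label{mi}
I(X_1;\mathcal D)\le H(U)+H(V)-H(U,V\mid X).
\end{equation}

\emph{Step 1: the first two entropies.} Let $\xi$ be a random sign and $g$ an independent standard Gaussian. Put $J(\alpha)=I(\xi;\alpha\xi+g)$, so that $J(\alpha)<\log2$ and $J(\alpha)\le\alpha^2/2$.

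The entries of any one row of $U$ have the same parity. Hence $H(U)\le p_1\log2+Np_1H(\lfloor U_{11}/2\rfloor)$. Add an independent uniform variable on $[0,1)$ to $\lfloor U_{11}/2\rfloor$, and divide by $\sigma\sqrt{p_2}/2$. By the central limit theorem, the result converges to $\alpha\xi+g$ in law and in second moment. Its differential entropy is at most its cross-entropy against the density of $\alpha\xi+g$. The logarithm of that density is continuous with quadratic growth, so the cross-entropy tends to $\frac12\log(2\pi e)+J(\alpha)$.

The same argument applies to $V$, with $\alpha=0$. Therefore
\begin{equation}\label{up}
H(U)+H(V)\le\mathsf H+Np_1J(\alpha)+o(Np),
\end{equation}
where
\[
\mathsf H=\frac{Np_1}2\log\frac{2\pi e\sigma^2p_2}4+\frac{Np_2}2\log\frac{2\pi e\sigma^2p_1}4 .
\]

\emph{Step 2: two lattices.} This step is in the spirit of work on discrete Gaussian combinations of lattice vectors \cite{aghs,ar}. Let $B_i=(X_i+\one\one^T)/2$, a uniform $0/1$ matrix, and let $\mathcal L_i=\Z^{p_i}\cap\ker B_i^T$. We claim that, with probability $1-e^{-\Omega(N)}$,
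\begin{equation}\label{far}
\mathrm{dist}_\infty(\theta,\Z^N)\ge\frac1{4p}\quad\Longrightarrow\quad\mathrm{dist}_\infty(B_i\theta,\Z^{p_i})\ge\frac1{32p}.
\end{equation}
Consider a point $\theta$ of the grid $(p^{-3}\Z/\Z)^N$ with a coordinate at distance at least $1/(8p)$ from $\Z$. By flipping the corresponding entry of a row, we see that each entry of $B_i\theta$ is at distance at least $1/(16p)$ from $\Z$ with probability at least $1/2$. The rows are independent, so a union bound over the grid costs $p^{3N}2^{-p_i}=e^{-\Omega(p)}$. Rounding a general $\theta$ to the grid changes each entry of $B_i\theta$ by at most $p^{-2}$. This proves \eqref{far}.

Suppose that an integer vector $v$ is at distance less than $1/(32p)$ from some $B_i\theta$. By \eqref{far}, there is $l\in\Z^N$ with $\|\theta-l\|_\infty<1/(4p)$. Then $\|v-B_il\|_\infty<1$, so $v=B_il$. Also, \eqref{far} applied with $\|\theta\|_\infty=1/2$ shows that the smallest singular value of $B_i$ is at least $p^{-2}$.

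By T6, it follows that $\mathcal L_i$ has rank $d_i=p_i-N$ and determinant $\det(B_i^TB_i)^{1/2}$. Its nonzero dual vectors have length at least $1/(32p)$, so it contains $d_i$ independent vectors of length at most $32p^2$.

On $\one^\perp$ we have $B_i=X_i/2$. By T5, with probability $1-e^{-\Omega(N)}$, all but one of the singular values of $B_i$ are at least $(1-o(1))\sqrt{p_i}/2$. Consequently,
\begin{equation}\label{det}
\log\det\mathcal L_i\ge\frac N2\log\frac{p_i}4-o(N).
\end{equation}

\emph{Step 3: the conditional entropy.} Fix an $X$ with the properties in Step 2. The pair $(WB_2,W^TB_1)$ specifies exactly the coset of $W$ modulo
\[
\mathcal K=\{W'\in\Z^{p_1\times p_2}:W'B_2=0,\ W'^TB_1=0\}.
\]
Each $\mathcal L_i$ is a direct summand of $\Z^{p_i}$, so $\mathcal K=\mathcal L_1\otimes\mathcal L_2$. This lattice has rank $d_1d_2$, codimension $r=Np-N^2$ and determinant $(\det\mathcal L_1)^{d_2}(\det\mathcal L_2)^{d_1}$. It contains $d_1d_2$ independent vectors of length at most $2^{10}p^4$, so T7 applies. The coset of $w$ thus has probability at most
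\[
\frac{2(2\pi\sigma^2)^{-r/2}}{\det\mathcal K}\,e^{-\|\Pi w\|^2/2\sigma^2}.
\]
Now take minus the logarithm and average, using $\E\|\Pi W\|^2=(1+o(1))r\sigma^2$ and \eqref{det}. For this $X$,
\[
H(WB_2,W^TB_1)\ge\frac r2\log(2\pi e\sigma^2)+\log\det\mathcal K-o(Np)\ge\mathsf H-6N^2\log p-o(Np).
\]
Given $X$, this pair is determined by $U$, $V$, $W\one$ and $W^T\one$. The last two have entropy $O(p\log p)=o(Np)$. The exceptional values of $X$ have probability $e^{-\Omega(N)}$ and cost only $o(Np)$. So $H(U,V\mid X)$ obeys the same lower bound.

Together with \eqref{mi} and \eqref{up}, this gives
\[
I(X_1;\mathcal D)\le Np_1J(\alpha)+6N^2\log p+o(Np).
\]
The entries of $X_1$ are independent and play symmetric roles. Hence each entry $\xi$ satisfies
\begin{equation}\label{entry}
I(\xi;\mathcal D)\le J(\alpha)+12c_0+o(1).
\end{equation}

\emph{Step 4: from information to MSE.} Let $m=\E[\xi\mid\mathcal D]$. The Bayes MSE of $\xi$ is $e_*=\E(1-m^2)$, and $I(\xi;\mathcal D)=\log2-\E h_2(\frac{1+m}2)$. The standard inequalities
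\[
h_2\Big(\frac{1+m}2\Big)\le\sqrt{1-m^2}\,\log2,\qquad\log2-h_2\Big(\frac{1+m}2\Big)\ge\frac{m^2}2
\]
give
\begin{equation}\label{mmse}
e_*\ge\Big(1-\frac{I(\xi;\mathcal D)}{\log2}\Big)^2,\qquad e_*\ge1-2I(\xi;\mathcal D).
\end{equation}
Estimators may be clipped to $[-1,1]^p$, which bounds the loss. So $\mathcal R\ge(1-\beta)e_*-o(1)$, provided that $P\succ0$ and $\mathrm{cond}(P^2)\le K$ with prior probability $1-o(1)$. By T5, we may assume that $\|W\|\le C_1\sigma\sqrt p$.

For part (i), take $\beta=1/2$ and $b_2=b_1$. The eigenvalues of $P$ lie within $\|W\|$ of $b_1$, so a large constant $\alpha=\alpha(K)$ meets the requirement. Choose $c_0\le1/20$ with $J(\alpha)+12c_0<\log2$. Then \eqref{entry} and the first bound in \eqref{mmse} prove (i).

For part (ii), take $\beta=\alpha^2=\varepsilon/4$, $c_0=\varepsilon/60$ and $b_2=4C_1^2\sigma^2p/b_1$. Then $\|W\|\le\frac12\sqrt{b_1b_2}$, so the eigenvalues of $P$ lie in $[b_1/2,3b_2/2]$. Hence $\mathrm{cond}(P^2)\le9(b_2/b_1)^2\le C_0\varepsilon^{-4}$ for an absolute constant $C_0$. By \eqref{entry} and the second bound in \eqref{mmse},
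\[
\mathcal R\ge1-\beta-\alpha^2-24c_0-o(1)=1-0.9\,\varepsilon-o(1).
\]
This proves (ii). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{mahadi} M. Mahadi, T. Ballal, M. Moinuddin, T. Y. Al-Naffouri and U. Al-Saggaf. Portfolio optimization using a consistent vector-based MSE estimation approach. arXiv:2204.05611, 2022.
\bibitem{talwar} S. Talwar, M. Viberg and A. Paulraj. Blind separation of synchronous co-channel digital signals using an antenna array, Part I. \emph{IEEE Trans. Signal Process.}, 1996.
\bibitem{dean} T. R. Dean, M. Wootters and A. J. Goldsmith. Blind joint MIMO channel estimation and decoding. arXiv:1802.01049, 2018.
\bibitem{behr} M. Behr and A. Munk. Minimax estimation in linear models with unknown design over finite alphabets. arXiv:1711.04145, 2017.
\bibitem{er} P. Erd\H{o}s and A. R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 1963.
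\bibitem{cr} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.}, 2012.
\bibitem{ry} A. Rao and A. Yehudayoff. Anti-concentration in most directions. arXiv:1811.06510, 2018.
\bibitem{kessy} A. Kessy, A. Lewin and K. Strimmer. Optimal whitening and decorrelation. arXiv:1512.00809, 2015.
\bibitem{erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 1945.
\bibitem{marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 1986.
\bibitem{fkn} E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}, 2002.
\bibitem{beckner} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 1975.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
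\bibitem{bana} W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.}, 1993.
\bibitem{mr} D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 2007.
\bibitem{rt} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{david} R. David, I. Dinur, E. Goldenberg, G. Kindler and I. Shinkar. Direct sum testing. \emph{SIAM J. Comput.}, 2017.
\bibitem{aghs} S. Agrawal, C. Gentry, S. Halevi and A. Sahai. Discrete Gaussian leftover hash lemma over infinite domains. \emph{ASIACRYPT}, 2013.
\bibitem{ar} D. Aggarwal and O. Regev. A note on discrete Gaussian combinations of lattice vectors. \emph{Chicago J. Theoret. Comput. Sci.}, 2016.
\end{thebibliography}

\end{document}
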